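# WAVELET ESTIMATION OF HIGHER MOMENT FUNCTIONS FOR LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bounded random function $X$ is observed with error on $n$ subjects, at $m$ uniformly distributed times each. We estimate its central moment function of order $k\ge3$, where $k\le m$, assuming only that the covariance function has Besov regularity $\gamma$. No regularity is imposed on the mean, the paths, or the moment function itself. For Gaussian errors and fixed $m$, we find the minimax rate under squared $L_2$ loss, exactly for $\gamma\ne1/2$ and up to logarithms for $\gamma=1/2$. Its exponent has three regimes and stays bounded away from zero as $k\to\infty$. A nonlinear wavelet estimator tuned to the class attains it, whereas linear projection estimators do not. If $\gamma<1/2$, or if $m$ exceeds an explicit power of $n$, the minimax rate is $n^{-1}+(nm)^{-\gamma/(\gamma+1)}$, whatever the order $k$.

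*Key words and phrases:* Atomic norm, minimax rate, moment function, projection estimation, wavelet decomposition.

## 1. Introduction

Longitudinal studies follow many subjects, but measure each of them only a few times, and with error. Such data are usually summarized by a mean curve and a covariance surface. For a non-Gaussian process, these say nothing about skewness, or about dependence between random effects beyond correlation. That information is carried by the higher moment functions. The fourth one also governs the precision of covariance estimators.

A moment function of order $k$ has $k$ arguments. Estimating it seems to require new regularity assumptions, and rates that collapse as $k$ grows. We show that, for bounded processes, neither is the case.

### 1.1. Considered models

We observe $Y_{ij}=X_i(T_{ij})+\epsilon_{ij}$, $i\le n$, $j\le m$. With $\mu=EX$ and $\delta=X-\mu$, our target is
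$$h(t_1,\ldots,t_k)=E[\delta(t_1)\cdots\delta(t_k)],\qquad k\ge3 .$$

Nguyen (2009) estimated the covariance $\omega$ by projecting products over disjoint pairs of visits on a wavelet basis. For a known mean, $\omega\in B^\gamma_{2,\infty}([0,1]^2)$ and $m^\gamma\ll n$, he obtained the rate $(nm)^{-\gamma/(\gamma+1)}$. The fourth moment function enters his Theorem 4.3 as a nuisance, supposed bounded but not smooth. We ask whether the regularity of $\omega$ alone makes it estimable, and at what rate.

For $q\ge2$, put
$$\tau_q=\min\left\{\frac{\gamma}{\gamma+1},\ \frac{2q\gamma+q-2}{2q\gamma+5q-6},\ \frac{2\gamma+q-2}{2\gamma+2q-2}\right\},\tag{1.1}$$
and let $\gamma_q=(3q-4)/(2q-4)$ for $q\ge3$. For bounded $X$ and Gaussian errors, we have two results.

- If $m\ge k$ is fixed, the minimax rate is $n^{-\tau_k}$. It carries an additional factor $\log n$ at $\gamma=\gamma_k$, and at most $\log^2n$ at $\gamma=1/2$.
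- If $\gamma<1/2$, or if $m$ exceeds an explicit power of $n$, the minimax rate is $n^{-1}+(nm)^{-\gamma/(\gamma+1)}$.

Mean and covariance estimation has been studied by Yao, Müller and Wang (2005), Cai and Yuan (2010, 2011) and Zhang and Wang (2016), among others. The closest recent work is Yan and Yao (2026). They show that the covariance has minimax rate $n^{-1}+(nm^2)^{-\gamma/(\gamma+1)}$ under the approximation condition used here, for $\gamma>1/2$.

Tang, Han and Zhang (2026) and Tang, Zhang, Han and Wu (2026) estimate cumulant tensors of completely observed vectors. The preprint arXiv:2612.09269 treats pointwise values of higher moments at repeated arguments, under a condition on higher moments of the increments. We know of no earlier minimax rate for $h$ itself from discretely observed curves.

### 1.2. Discussion

- The function $h$ may have only half the regularity of $\omega$. What makes it estimable is that it is an average of rank-one tensors whose high-frequency factors are small.
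- We exploit this by least squares over convex hulls of rank-one tensors. Such atomic norms were developed by Chandrasekaran, Recht, Parrilo and Willsky (2012), and applied to tensor completion by Ghadermarzy, Plan and Yilmaz (2019). Koltchinskii, Lounici and Tsybakov (2015) used the nuclear norm for covariance functions. Our contributions are the choice of atoms and radii in each wavelet block, and matching lower bounds.
- Some strengthening of Nguyen's moment condition is necessary. Let $X$ be a constant function, equal to $\pm w^{-1/4}$ with probability $w/2$ each, and to $0$ otherwise. For $w\ll1/n$ it cannot be distinguished from $X=0$, although its fourth moment function is $1$. We therefore take $X$ bounded.
- Our estimator uses the parameters of the class, and we do not claim that it is computable in polynomial time. For $\gamma>1/2$, a range of slowly growing $m$ remains in which our bounds differ by a power of $m$.

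Section 2 presents the model and the wavelet blocks. Section 3 gives the estimator and the two bounds, and Section 4 the minimax rates. Proofs are in Section 5.

## 2. Model and PCA of Wavelet Blocks

Fix $k\ge3$ and $\gamma,L>0$, and write $a=\max(\gamma-1/2,0)$. Let $X,X_1,\ldots,X_n$ be i.i.d., jointly measurable random functions on $[0,1]$. We consider the model
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le m,\qquad n\ge k+1,\quad m\ge k,\tag{2.1}$$
under the following assumptions.

- The $T_{ij}$ are i.i.d. and uniform on $[0,1]$.
- The $\epsilon_{ij}$ are i.i.d. and centered, with $E|\epsilon_{11}|^p<\infty$ for $p=4k^2(\gamma+1)$.
- Curves, times and errors are independent.

We write $\|\cdot\|$ for $L_2$ and Euclidean norms. Constants $c,C$ depend only on $k,\gamma,L$, the error law and the wavelets.

Let $V_0\subset V_1\subset\cdots$ be the multiresolution spaces of a compactly supported orthonormal wavelet basis on $[0,1]$ (Cohen, Daubechies and Vial (1993)). The coarsest space is repeated at the first few levels. Let $P_j$ be the projection on $V_j$, $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$. We use these standard facts.

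- **(W1)** $V_0$ contains the constants, $\dim V_j\le C2^j$, and $\|P_jf\|_\infty\le C\|f\|_\infty$. On $V_j$, $\|f\|_\infty\le C2^{j/2}\|f\|$.
- **(W2)** Fix disjoint intervals $I_0,\ldots,I_{k-1}$. There are $j_0,c_0$ such that, for $j\ge j_0$, $c_02^j$ is an even integer and each interval contains the disjoint supports of $c_02^j$ wavelets from the range of $Q_j$.

The class $\mathcal P(\gamma,L)$ consists of the laws of $X$ such that
$$\sup_t|X(t)|\le L\ \text{ a.s.},\qquad \|\omega-(P_j\otimes P_j)\omega\|\le L2^{-j\gamma}\quad(j\ge0).\tag{2.2}$$
The second condition corresponds to (4.3) of Nguyen (2009). For sufficiently regular wavelets it describes a ball of $B^\gamma_{2,\infty}([0,1]^2)$, up to the radius.

### 2.1. PCA within a block

Write $P_J^{\otimes k}$ as the sum of the projections $Q_{i_1}\otimes\cdots\otimes Q_{i_k}$, $0\le i_g\le J$. Group them according to the positions and the values $j_1\ge j_2$ of the two largest levels, ties going to the first position. We call each group a *block* $b$, and set $u=2^{j_1}$, $v=2^{j_2}$.

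There are at most $k^2$ blocks for each $(j_1,j_2)$. The block projections $\Pi_b$ are mutually orthogonal. After a permutation of the coordinates, which we leave implicit,
$$\Pi_b=A_1\otimes\cdots\otimes A_k,\qquad A_1=Q_{j_1},\quad A_2=Q_{j_2},\quad A_g\in\{P_{j_2},P_{j_2-1}\}\quad(g\ge3).$$
Let $B_g$ be the set of $x$ in the range of $A_g$ satisfying
$$\|x\|\le1\ \ (g=1),\qquad \|x\|_\infty\le1\text{ and }\|x\|\le v^{-a/2}\ \ (g=2),\qquad \|x\|_\infty\le1\ \ (g\ge3).$$
Let $\mathcal A_b$ be the convex hull of the tensors $x_1\otimes\cdots\otimes x_k$ with $x_g\in B_g$.

**Lemma 2.1.** *Under* (2.2):

(i) $\|h-P_J^{\otimes k}h\|^2\le C2^{-J\gamma}$;

(ii) $\|\Pi_bh\|^2\le C(uv)^{-\gamma}$;

(iii) *there is a constant $C_0$ such that, for every $b$ and $e>0$, some $h^\circ\in\nu_b(e)\mathcal A_b$ satisfies $\|\Pi_bh-h^\circ\|^2\le Ce$, where*
$$\nu_b(e)=C_0\min\{u^{-a/2},\ u^{-\gamma}v^{-a/2}e^{-1/2}\}.$$

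The approximation in (iii) keeps only the leading principal components of $Q_{j_1}\delta$. The estimator does not need to know them.

## 3. Estimation of the Moment Function

### 3.1. Blockwise projection estimation

Let $K=2^J$ be the least power of two with $K\ge(nm)^{1/(\gamma+1)}$, and let $\mathcal K$ be the kernel of $P_J$. From the visits of each subject, form $k$ disjoint groups of size $l=[m/k]$. Group $g$ gives the individual estimator
$$\hat X^g=\frac1l\sum_{(T,Y)\text{ in group }g}Y\,\mathcal K(\cdot,T).$$
Form $n'=[n/(k+1)]$ disjoint teams of subjects, with members numbered $0,\ldots,k$, and put
$$\tilde h=\frac1{n'}\sum_{i=1}^{n'}\ \bigotimes_{g=1}^k\big(\hat X^g_{i,0}-\hat X^g_{i,g}\big).$$
Given $X_{i,0}$, the $k$ factors are independent with mean $P_J\delta_{i,0}$. Hence $E\tilde h=P_J^{\otimes k}h$ for every $\mu$.

With $N_q=nm^q$, define
$$F_q(u,v)=\min\left\{\frac{uv^{q-1}}{N_q},\ \Big(\frac{u^{1-2\gamma}v^{-2a}}{N_q}\Big)^{1/3},\ \Big(\frac{u^{1-a}v^{-a}}{N_q}\Big)^{1/2}\right\},\tag{3.1}$$
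$$e_b=\max\big\{K^{-\gamma}(J+1)^{-2},\ F_2(u,v),\ldots,F_k(u,v)\big\}.$$
If $(uv)^{-\gamma}\le e_b$, set $\hat h_b=0$. Otherwise, let $\hat h_b$ be the point of $\nu_b(e_b)\mathcal A_b$ nearest to $\Pi_b\tilde h$. Our estimator is $\hat h=\sum_b\hat h_b$.

### 3.2. Performance on a Besov class: upper bound

Let $\ell_q=\log^2(nm)$ if $\gamma=1/2$, $\ell_q=\log(nm)$ if $q\ge3$ and $\gamma=\gamma_q$, and $\ell_q=1$ otherwise.

**Theorem 3.1.** *In model* (2.1),
$$\sup_{\mathcal P(\gamma,L)}E\|\hat h-h\|^2\le C\Big[\frac1n+(nm)^{-\frac{\gamma}{\gamma+1}}+\sum_{q=2}^k\ell_q\,(nm^q)^{-\tau_q}\Big].$$

**Comment 3.1.** Clearing denominators in (1.1) gives the following facts.

- We have $\tau_2=\gamma/(\gamma+1)$.
- For $q\ge3$, the minimum is the first entry when $\gamma\le1/2$, the second when $1/2\le\gamma\le\gamma_q$, and the third when $\gamma\ge\gamma_q$.
- For $\gamma>1/2$, $\tau_q$ is strictly decreasing in $q$.
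- For $q\ge3$, $\tau_q>2\gamma/(2\gamma+q)$.

### 3.3. Lower bound under Gaussian errors

From now on, except in the proof of Theorem 3.1, the errors are $N(0,\sigma^2)$ with $\sigma>0$. Let
$$\mathcal R(n,m)=\inf_{\check h}\sup_{\mathcal P(\gamma,L)}E\|\check h-h\|^2,$$
where the infimum is over all estimators.

**Theorem 3.2.** *With $\ell=\log n$ if $\gamma=\gamma_k$, and $\ell=1$ otherwise,*
$$\mathcal R(n,m)\ge c\Big[\frac1n+(nm)^{-\frac{\gamma}{\gamma+1}}+\ell\,m^{-k}n^{-\tau_k}\Big].$$
*This remains true if the mean is known to be zero.*

**Comment 3.2.** The second term comes from a rough component that is uncorrelated with a random intercept, but depends on it. It appears quadratically in $\omega$ and linearly in $h$. The third term comes from rare subjects whose fine oscillations on one interval are a function of their oscillations on $k-1$ other intervals.

## 4. Minimax Rates

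### 4.1. A fixed number of visits

The two theorems and Comment 3.1 give the following.

**Corollary 4.1.** *For Gaussian errors and fixed $m\ge k$,*
$$\mathcal R(n,m)\asymp\begin{cases}n^{-\tau_k},&\gamma\notin\{1/2,\gamma_k\},\\ n^{-\tau_k}\log n,&\gamma=\gamma_k.\end{cases}$$
*For $\gamma=1/2$, $\mathcal R(n,m)$ lies between constant multiples of $n^{-1/3}$ and $n^{-1/3}\log^2n$. For every $\gamma$, $\mathcal R(n,m)=n^{-\tau_k+o(1)}$ whenever $k\le m=n^{o(1)}$.*

**Comment 4.1.** For the fourth moment function, the rates are as follows.

| Regularity of $\omega$ | Minimax rate for $h$ |
|---|---|
| $0<\gamma<1/2$ | $n^{-\gamma/(\gamma+1)}$ |
| $1/2<\gamma<2$ | $n^{-(4\gamma+1)/(4\gamma+7)}$ |
| $\gamma=2$ | $n^{-3/5}\log n$ |
| $\gamma>2$ | $n^{-(\gamma+1)/(\gamma+3)}$ |

For every order,
$$\tau_k\ge\min\Big\{\frac\gamma{\gamma+1},\ \frac{2\gamma+1}{2\gamma+5},\ \frac12\Big\}.$$
Thus, when $\gamma\ge3/2$, every moment function of order at most $m$ can be estimated with squared error $o(n^{-1/2})$. The constants depend on $k$.

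### 4.2. A growing number of visits

Put $\theta=\max_{3\le q\le k}(\tau_2-\tau_q)/(q\tau_q-\tau_2)$. By Comment 3.1, $0\le\theta<1/(2\gamma)$. If $m\ge n^{\theta'}$ for a fixed $\theta'>\theta$, then $(nm^q)^{-\tau_q}\le m^{-c}(nm)^{-\tau_2}$ for $2\le q\le k$ and some $c>0$. The factor $m^{-c}$ absorbs $\ell_q$.

**Corollary 4.2.** *For Gaussian errors,*
$$\mathcal R(n,m)\asymp n^{-1}+(nm)^{-\gamma/(\gamma+1)}$$
*for all $n\ge k+1$ and $m\ge k$ if $\gamma<1/2$. If $\gamma\ge1/2$, the same holds for $m\ge n^{\theta'}$, with any fixed $\theta'>\theta$. For every $\gamma$, $\mathcal R(n,m)\asymp1/n$ if and only if $m\gtrsim n^{1/\gamma}$.*

**Comment 4.2.** Nguyen's rate $(nm)^{-\gamma/(\gamma+1)}$ is not optimal for the covariance when $m$ grows. It turns out to be the exact nonparametric term for all higher moments. The covariance reaches the rate $1/n$ at $m\asymp n^{1/(2\gamma)}$ (Yan and Yao (2026)), and higher moments need the square of that number of visits. For $k=4$ and $\gamma=2$, one finds $\theta=1/25$.

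### 4.3. Linear projection estimation

Suppose that $\mu=0$ is known, and let $\pi_1,\ldots,\pi_M$ be any nonrandom orthonormal system in $L_2([0,1]^k)$. The direct extension of Nguyen's estimator is $\hat h_{\rm lin}=\sum_r\hat c_r\pi_r$. Here $\hat c_r$ is the average of $Y_1\cdots Y_k\,\pi_r(T_1,\ldots,T_k)$ over $l$ disjoint $k$-tuples of visits from each subject.

**Proposition 4.3.** *For Gaussian errors and every such system, the maximal risk of $\hat h_{\rm lin}$ over the centered laws in $\mathcal P(\gamma,L)$ is at least $c(nm)^{-2\gamma/(2\gamma+k)}$.*

**Comment 4.3.** For fixed $m$, this is polynomially slower than the minimax rate, for all $\gamma>0$ and $k\ge3$. Its exponent tends to zero as $k\to\infty$.

## 5. Proofs

### Approximation: proof of Lemma 2.1

Let $\xi$ and $Z$ be random elements of Hilbert spaces, with $E\langle\xi,f\rangle^2\le t$ for all unit $f$. Cauchy–Schwarz, applied to each coordinate of $Z$, gives
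$$\|E\,\xi\otimes Z\|^2\le t\,E\|Z\|^2.\tag{5.1}$$
The covariance $\Omega_j=(Q_j\otimes Q_j)\omega$ of $Q_j\delta$ has rank at most $C2^j$. By (2.2),
$$\|\Omega_j\|\le C2^{-j\gamma},\qquad E\|Q_j\delta\|^2\le\min\{4L^2,\ C2^{j/2}\|\Omega_j\|\}\le C2^{-ja}.\tag{5.2}$$

(i) Telescope $I-P_J^{\otimes k}$ into $k$ terms, each having one factor $I-P_J$. Apply (5.1) to each with $\xi=(I-P_J)\delta$ and $t=L2^{-J\gamma}$.

(ii) With $\delta'$ an independent copy of $\delta$, Cauchy–Schwarz gives
$$\|\Pi_bh\|^2=E\prod_g\langle A_g\delta,A_g\delta'\rangle\le C\|\Omega_{j_1}\|\,\|\Omega_{j_2}\|.$$

(iii) Let $\Gamma$ project on the eigenvectors of $\Omega_{j_1}$ with eigenvalue above $t=ev^a$. Put $Z=A_2\delta\otimes\cdots\otimes A_k\delta$ and $h^\circ=E[\Gamma\delta\otimes Z]$. By (5.1) with $\xi=(A_1-\Gamma)\delta$, and (5.2),
$$\|\Pi_bh-h^\circ\|^2\le Ctv^{-a}=Ce.$$
By (W1), $\Gamma\delta\otimes Z\in\rho\mathcal A_b$ with $\rho=C\|\Gamma\delta\|(1+v^{a/2}\|A_2\delta\|)$. By convexity, $h^\circ\in(E\rho)\mathcal A_b$. Finally, (5.2) gives
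$$(E\rho)^2\le CE\|\Gamma\delta\|^2\le C\min\{u^{-a},\ \|\Omega_{j_1}\|^2/t\},$$
so $E\rho\le\nu_b(e)$ for a suitable $C_0$. $\square$

### The noise terms

Write $\hat X^g_{i,0}-\hat X^g_{i,g}=D_i^g+\xi_i^g$, where $D_i^g=P_J(X_{i,0}-X_{i,g})$ has norm at most $2L$. Let $E'$ denote expectation given the curves. Under $E'$, the $\xi_i^g$ are independent and centered. For $f\in V_J$,
$$E'\langle\xi_i^g,f\rangle^2\le\frac{C\|f\|^2}m,\qquad E'\|A_1\xi_i^g\|^p\le C\Big(\frac um\Big)^{p/2},\qquad E'\sup_{x\in V_J,\ \|x\|_\infty\le1}|\langle\xi_i^g,x\rangle|^p\le C.\tag{5.3}$$
The second bound is the Marcinkiewicz–Zygmund inequality in Hilbert space, since $\|A_1\mathcal K(\cdot,t)\|\le C\sqrt u$ by (W1). The third holds because the supremum is at most a constant plus averages of absolute errors.

Expanding the products gives
$$\tilde h-P_J^{\otimes k}h=\sum_{S\subset\{1,\ldots,k\}}W_S.$$
Here $W_S$ is the average over teams of the tensor with factors $\xi_i^g$ for $g\in S$ and $D_i^g$ for $g\notin S$. For $S=\emptyset$ we subtract its mean. Each $W_S$ is an average of $n'\asymp n$ i.i.d. centered terms. Put $\|W\|_b=\max_{x\in\mathcal A_b}\langle W,x\rangle$.

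**Lemma 5.1.** *If $|S|=q$, then $E\|W_S\|^2\le CK^q/N_q$. If $q\ge1$, then also*
$$E\|\Pi_bW_S\|^2\le\frac{Cuv^{q-1}}{N_q},\qquad E\|W_S\|_b\le Cv^{-a/2}\sqrt{\frac u{N_q}}+Cvn^{\frac1p-1}\Big(1+\sqrt{\frac um}\Big).$$

**Proof.** The two variance bounds follow by summing the first inequality of (5.3) over orthonormal bases.

For the last bound, let $Z$ be one term of $\Pi_bW_S$. By (5.3) and conditional independence, $(E\|Z\|_b^p)^{1/p}\le M_0:=C(1+\sqrt{u/m})$. Put $M=n^{1/p}M_0$, and let $Z'$ be $Z1\{\|Z\|_b\le M\}$ minus its mean. Then
$$E\|Z-Z'\|_b\le2M_0^pM^{1-p}=2M/n.$$
It remains to treat the average $W'$ of the terms $Z'$.

For $x=(x_2,\ldots,x_k)\in B_2\times\cdots\times B_k$, let $W'[x]$ be the contraction of $W'$ with $x$, a vector in the range of $A_1$. Each $B_g$, $g\ge2$, is the unit ball of a norm in dimension at most $Cv$. Take a $1/(2k)$-net of it in that norm. The product $\mathcal N$ of these nets has at most $e^{Cv}$ points, and multilinearity gives
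$$\|W'\|_b\le2\max_{x\in\mathcal N}\|W'[x]\|.$$
For fixed $x$, we have $\|Z'[x]\|\le2M$. By (5.3), $E\langle Z'[x],f\rangle^2\le s^2:=Cv^{-a}m^{-q}$ for all unit $f$. In particular, $E\|W'[x]\|\le Cs\sqrt{u/n}$.

We use Talagrand's inequality in the form of Bousquet (2002). If $\bar\zeta$ is the average of $n'$ i.i.d. centered vectors of norm at most $2M$, with variance at most $s^2$ in every unit direction, then
$$P\Big(\|\bar\zeta\|>2E\|\bar\zeta\|+s\sqrt{2t/n'}+CMt/n'\Big)\le e^{-t},\qquad t>0.$$
A union bound over $\mathcal N$ and integration in $t$ give
$$E\|W'\|_b\le C\big(s\sqrt{u/n}+s\sqrt{v/n}+Mv/n\big).$$
Since $v\le u$, the lemma follows. $\square$

### Upper bound: proof of Theorem 3.1

Write $\Lambda=J+1$, and note that $K/(nm)\asymp K^{-\gamma}$.

*Step 1: one block.* We claim that
$$E\|\hat h_b-\Pi_bh\|^2\le C\min\{(uv)^{-\gamma},e_b\}+C\sum_{|S|\le1}E\|\Pi_bW_S\|^2.\tag{5.4}$$
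If $(uv)^{-\gamma}\le e_b$, this is Lemma 2.1(ii). Otherwise, take $h^\circ$ from Lemma 2.1(iii) with $e=e_b$, and write $\nu=\nu_b(e_b)$ and $\Delta=\hat h_b-h^\circ$. As $\hat h_b$ is a projection on a convex set containing $h^\circ$,
$$\|\Delta\|^2\le\Big\langle\Pi_bh-h^\circ+\sum_S\Pi_bW_S,\ \Delta\Big\rangle.$$
Call $S$ *large* if $q=|S|\ge2$ and $uv^{q-1}/N_q>e_b$. Since $\Delta\in2\nu\mathcal A_b$,
$$\|\Delta\|^2\le\Big\|\Pi_bh-h^\circ+\sum_{S\text{ not large}}\Pi_bW_S\Big\|^2+4\nu\sum_{S\text{ large}}\|W_S\|_b .$$
By Lemma 5.1, the first term has expectation within the bound (5.4). It remains to show that $\nu E\|W_S\|_b\le Ce_b$ for large $S$.

For such $S$, $e_b$ is at least the second or the third entry of (3.1). In either case,
$$\nu v^{-a/2}\sqrt{\frac u{N_q}}=C_0\min\Big\{\Big(\frac{u^{1-a}v^{-a}}{N_q}\Big)^{1/2},\ \Big(\frac{u^{1-2\gamma}v^{-2a}}{N_qe_b}\Big)^{1/2}\Big\}\le C_0e_b.$$

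For the other term of Lemma 5.1, use $e_b\ge K^{-\gamma}\Lambda^{-2}$. The inequalities $(uv)^{-\gamma}>e_b$ and $uv^{q-1}/N_q>e_b$ give
$$uv\le K\Lambda^{2/\gamma},\qquad uv^{q-1}\ge cKm^{q-1}\Lambda^{-2}.$$
Hence $m^{q-1}\le C\Lambda^Cu^{q-2}$ and $u^k\ge cK\Lambda^{-2}$, so that
$$m/u\le C\Lambda^Cu^{-1/k}\le C\Lambda^CK^{-1/k^2}.$$
Also $\nu\le C_0$ and $n^{1/p}\le K^{1/(4k^2)}$. Therefore
$$\nu vn^{\frac1p-1}\Big(1+\sqrt{\frac um}\Big)\le C\Lambda^Cn^{\frac1p}\frac K{nm}\Big(\frac mu+\sqrt{\frac mu}\Big)\le C\Lambda^CK^{-\gamma-\frac1{4k^2}}\le Ce_b.$$
This proves (5.4).

There are at most $k^2\Lambda^2$ blocks. Summing (5.4), and using Lemmas 2.1(i) and 5.1, we get
$$E\|\hat h-h\|^2\le C\Big[\frac1n+K^{-\gamma}+\sum_{q=2}^k\Sigma_q\Big],\qquad\Sigma_q=\sum_{0\le j_2\le j_1\le J}\min\{(uv)^{-\gamma},F_q(u,v)\}.$$

*Step 2: summation.* Write $N=N_q$ and $d=q-1$. For a reference point $(u_*,v_*)$, put $x=\log_2(u/u_*)$ and $y=\log_2(v/v_*)$. Suppose that the minimum of finitely many linear forms is negative at every nonzero point of a closed cone. It is then at most $-c(|x|+|y|)$ on the cone. So the sum of $2^{\min}$ over the points of any translate of $\mathbb Z^2$ in the cone is at most $C$.

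(a) *Let $\gamma<1/2$.* Take $u_*=N^{1/(\gamma+1)}$ and $v_*=1$. The term $(uv)^{-\gamma}$ and the second entry of (3.1) equal $N^{-\tau_q}$ times $2^{-\gamma(x+y)}$ and $2^{(1-2\gamma)x/3}$, respectively. On the cone $y\ge0$, both exponents are nonnegative only at the origin. So $\Sigma_q\le CN^{-\tau_q}$.

(b) *Let $\gamma=1/2$.* The second entry is $N^{-1/3}$, so $\Sigma_q\le\Lambda^2N^{-\tau_q}$.

(c) *Let $\gamma>1/2$ and $q\ge3$.* Choose the reference point on the curve $u_*^{1+a}v_*^{2d+a}=N$, with $u_*=v_*^d$ if $\gamma<\gamma_q$, and $u_*=v_*$ otherwise. Substitution shows that the first and third entries of (3.1) equal $N^{-\tau_q}$ there. When $\gamma<\gamma_q$, so does the second. Relative to their values at the reference point, the three entries are $2^{L_1},2^{L_2},2^{L_3}$, with
$$L_1=x+dy,\qquad L_2=-\tfrac{2a}3(x+y),\qquad L_3=\tfrac12\big((1-a)x-ay\big).$$
These satisfy
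$$L_1+2(d-1)L_3=\big(d-a(d-1)\big)(x+y),$$
and $d-a(d-1)$ has the sign of $\gamma_q-\gamma$.

- If $\gamma<\gamma_q$, then $L_1,L_2,L_3\ge0$ forces $x+y=0$ and $L_1=0$, hence $x=y=0$.
- If $\gamma>\gamma_q$, we sum over the cone $x\ge y$. There $L_1,L_3\ge0$ gives $x+y\le0$. Since $2L_1=(d+1)(x+y)-(d-1)(x-y)$, again $x=y=0$.
- If $\gamma=\gamma_q$, then $L_3$ is a negative multiple of $L_1$. The sum over $x$ is bounded for each of the $\Lambda$ values of $y$.

In all three cases, $\Sigma_q\le C\ell_qN^{-\tau_q}$.

(d) *Let $\gamma>1/2$ and $q=2$.* Since $\min\{(uv)^{-\gamma},uv/N\}\le N^{-\tau_2}$, we have $\Sigma_2\le\Lambda^2(nm^2)^{-\tau_2}$. If $m^{\tau_2}\ge\Lambda^2$, this is at most $(nm)^{-\tau_2}$. Otherwise $m\le\Lambda^C$, and it is at most $C(nm^3)^{-\tau_3}$ because $\tau_3<\tau_2$. $\square$

### Lower bound: proof of Theorem 3.2

All processes below are centered. Each covariance is a constant plus components in the ranges of the $Q_j\otimes Q_j$. The second part of (2.2) holds if these components have norm at most $c2^{-j\gamma}$, with $c$ small. We denote by $c_1$ a sufficiently small constant. The lemmas of Le Cam and Assouad are used as in Tsybakov (2009, Chap. 2).

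*The term $1/n$.* Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $E\zeta=0$ and $E\zeta^k\ne0$. Take $X=c_1B\zeta$, with $B$ an independent Bernoulli variable of parameter $1/2$ or $1/2+1/(4\sqrt n)$. The Kullback divergence between the two experiments is at most $1/4$, and the two functions $h$ differ by $c/\sqrt n$. Le Cam's lemma applies.

*The term $(nm)^{-\gamma/(\gamma+1)}$.* Let $\zeta_1$ be uniform on $[-1,1]$, and let $\zeta_2$ be the Legendre polynomial of degree $k-1$ evaluated at $\zeta_1$. As $k\ge3$,
$$E\zeta_2=E\zeta_1\zeta_2=0,\qquad E\zeta_1^{k-1}\zeta_2\ne0.$$
Take the wavelets $\psi_\lambda$ of (W2) in $I_0$, at level $\max(J,j_0)$. For fixed signs $s_\lambda$, put
$$X=c_1(\zeta_1+\zeta_2f),\qquad f=(nm)^{-1/2}\sum_\lambda s_\lambda\psi_\lambda.$$
Then $\|f\|_\infty^2\le CK^{-\gamma}$ and $\omega=c_1^2(E\zeta_1^2+E\zeta_2^2\,f\otimes f)$, so (2.2) holds. Changing one sign gives a Kullback divergence at most $Cc_1^2$, even if every subject's $(\zeta_1,\zeta_2)$ is revealed. Moreover,
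$$\langle h,\psi_\lambda\otimes1\otimes\cdots\otimes1\rangle=c_1^kE[\zeta_1^{k-1}\zeta_2]\,(nm)^{-1/2}s_\lambda.$$
Assouad's lemma gives $\mathcal R\ge cK/(nm)$.

*The last term.* For $\gamma\le1/2$, it is smaller than the second. So let $\gamma>1/2$ and $d=k-1$.

*Step 1: levels.* Let $C_1$ be a large constant. We choose a family $\mathcal F$ of pairs $(u,v)$ of powers of two such that
$$v\le u\le v^d,\qquad C_1n\le u^{1+a}v^{2d+a}\le C_2n,\tag{5.5}$$
where $C_2$ depends on $C_1$.

- If $\gamma<\gamma_k$, take one pair with $u=v^d$.
- If $\gamma>\gamma_k$, take one pair with $u=v$.
- If $\gamma=\gamma_k$, then $u^{1+a}v^{2d+a}=(uv^d)^{1+a}$. Fix a suitable power of two as the value of $uv^d$, and take all pairs with $v\le u\le v^d$.

In each case $|\mathcal F|\asymp\ell$ and $uv^d/n\asymp n^{-\tau_k}$. Different pairs have different $u$ and different $v$. For $C_1$ large, every $v$ is at least $2^{j_0}$, and $\sum_{\mathcal F}v^{-a}\le1/2$.

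*Step 2: the process.* Fix a pair. By (W2), take $\bar u=c_0u$ wavelets $\psi_\lambda$ of level $\log_2u$ in $I_0$. In each $I_g$, $1\le g\le d$, take $\bar v=c_0v$ wavelets $\psi_{gi}$ of level $\log_2v$.

Let $z=(z_{gi})$ be independent symmetric signs. For $\mathbf i=(i_1,\ldots,i_d)$, write $z_{\mathbf i}=\prod_gz_{gi_g}$. Let $G=(G_{\lambda\mathbf i})$ be an array of $M=\bar u\bar v^d$ independent standard normal variables. The array $G$ is the unknown parameter, while $z$ is drawn anew for each subject. Put
$$s_\lambda=\operatorname{sign}\sum_{\mathbf i}G_{\lambda\mathbf i}z_{\mathbf i},\qquad x_{G,z}=\beta\Big[\frac\alpha{\sqrt u}\sum_\lambda s_\lambda\psi_\lambda+\frac1{\sqrt v}\sum_{g,i}z_{gi}\psi_{gi}\Big],$$
with $\alpha=(v/u)^{a/2}\le1$ and $\beta=c_1/\sqrt m$. Each pair in $\mathcal F$ has its own array $G$. A subject follows the curve $x_{G,z}$ of the pair $(u,v)$ with probability $v^{-a}$. With the remaining probability, which is at least $1/2$, $X=0$. Clearly $|X|\le L$.

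For a set $H$ of the variables $s_\lambda,z_{gi}$, let $\chi_H$ be their product and $w_H=E_G(E_z\chi_H)^2$. If $H\ne\emptyset$ contains no $s_\lambda$, then $w_H=0$. We claim that
$$w_H\le\bar v^{-d}\quad\text{if $H$ contains some }s_\lambda.\tag{5.6}$$

Suppose first that $H$ contains at least two of them. Let $z'$ be an independent copy of $z$, and $\rho_g=\bar v^{-1}\sum_iz_{gi}z'_{gi}$. The arcsine formula gives
$$\kappa:=E_G[s_\lambda(z)s_\lambda(z')]=\frac2\pi\arcsin\prod_g\rho_g.$$
The rows of $G$ are independent, so $w_H\le E\kappa^2\le E\prod_g\rho_g^2=\bar v^{-d}$.

Suppose next that $H$ contains exactly one $s_\lambda$, together with $r_g$ signs $z_{gi}$ from each group $g$. Reversing all the signs of one group reverses $s_\lambda$, so $w_H=0$ unless every $r_g$ is odd. In that case $1\le r_g\le\bar v-1$, as $\bar v$ is even. By permutation symmetry, $w_H$ is then the same for $\prod_g\binom{\bar v}{r_g}\ge\bar v^d$ sets. These values sum to at most one by Bessel's inequality. This proves (5.6).

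*Step 3: membership.* The same sign reversal gives $E_zs_\lambda=0$ and, as $d\ge2$, $E_z[s_\lambda z_{gi}]=0$. So $X$ is centered, and each pair contributes two components to $\omega$. The one at level $\log_2v$ has norm
$$\beta^2v^{-a-1}(d\bar v)^{1/2}\le Cc_1^2v^{-\gamma}.$$
The one at level $\log_2u$ has norm $\beta^2u^{-a-1}\Xi^{1/2}$, where $\Xi=\sum_{\lambda,\lambda'}(E_zs_\lambda s_{\lambda'})^2$. By (5.6) and $u\le v^d$,
$$E_G\Xi\le\bar u+\bar u^2\bar v^{-d}\le Cu.$$
By Markov's inequality, there is an event $\mathcal G$ of probability at least $31/32$ on which the second norm is at most $Cc_1^2u^{-\gamma}$. Each level is used at most twice. Thus (2.2) holds when every array lies in its event $\mathcal G$.

*Step 4: information.* Fix the arrays of all pairs but one. Relative to the law $\Phi$ of one subject's data under $X=0$, those data have density $r_0+v^{-a}q_G$. Here $r_0\ge1/2$ does not depend on $G$, and $q_G$ is the density under $X=x_{G,z}$ with $z$ random.

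Let $\bar q=E_Gq_G$. Bounding the Kullback divergence by the chi-square divergence, the mutual information $\mathcal I$ between $G$ and the whole sample satisfies
$$\mathcal I\le2nv^{-2a}\big(E_G\|q_G\|_\Phi^2-\|\bar q\|_\Phi^2\big).$$

Write $x_{G,z}=\sum_\iota\eta_\iota\phi_\iota$, where the $\eta_\iota$ are the signs $s_\lambda,z_{gi}$ and the $\phi_\iota$ have disjoint supports. Put $t_\iota=\sigma^{-2}\sum_{j\le m}\phi_\iota(T_j)^2$. After integrating out the Gaussian errors, both terms in the bracket are expectations of
$$\exp\sum_\iota t_\iota\eta_\iota\eta'_\iota=\sum_H\chi_H\chi'_H\prod_{\iota\in H}\sinh t_\iota\prod_{\iota\notin H}\cosh t_\iota .$$
In the first term, $\eta$ and $\eta'$ share $G$, so $E\chi_H\chi_H'=w_H$. In the second, they use independent arrays. All signs are then independent, and only $H=\emptyset$ contributes.

We have $\sum_\iota t_\iota\le C$, and the sum over the indices of the $s_\lambda$ is at most $C\alpha^2$. By (5.6) and $\sinh t\le te^t$, the bracket is at most
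$$\bar v^{-d}\,E\Big[e^{\sum_\iota t_\iota}\sum_\lambda t_\lambda\Big]\le C\alpha^2v^{-d}.$$
Hence, by (5.5) and for $C_1$ large,
$$\mathcal I\le Cn(uv)^{-a}v^{-d}\le Cuv^d/C_1\le M/32.$$

*Step 5: risk.* Put $\vartheta_{\lambda\mathbf i}=\bar v^{d/2}E_z[s_\lambda z_{\mathbf i}]$. Bessel's inequality gives $\|\vartheta\|^2\le M$, and
$$E\langle\vartheta,G\rangle=\bar v^{d/2}\sum_\lambda E\Big|\sum_{\mathbf i}G_{\lambda\mathbf i}z_{\mathbf i}\Big|=M\sqrt{2/\pi}.$$
Let $\hat\vartheta$ be any estimator. By projecting it, we may assume $\|\hat\vartheta\|^2\le M$.

The Donsker–Varadhan inequality states that $E_Pf\le \mathrm{KL}(P,Q)+\log E_Qe^f$. As in Russo and Zou (2016), we apply it to the joint law of $G$ and the data, against the product of the marginals. With $f=\langle\hat\vartheta,G\rangle/4$, it gives
$$E\langle\hat\vartheta,G\rangle\le4\mathcal I+M/8\le M/4.$$
Thus $E\langle\vartheta-\hat\vartheta,G\rangle\ge M/2$, and Cauchy–Schwarz yields $E\|\vartheta-\hat\vartheta\|^2\ge M/4$. The complement of $\mathcal G$ contributes at most $4M/32$. So
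$$E\big[\|\vartheta-\hat\vartheta\|^2\,\big|\,\mathcal G\big]\ge M/8.$$

The curves of the other pairs are orthogonal to $\psi_\lambda$. Therefore
$$\langle h,\psi_\lambda\otimes\psi_{1i_1}\otimes\cdots\otimes\psi_{di_d}\rangle=v^{-a}\alpha\beta^k(uv^d\bar v^d)^{-1/2}\,\vartheta_{\lambda\mathbf i}.$$
By (5.5), the square of the factor in front of $\vartheta_{\lambda\mathbf i}$ is of order $m^{-k}/n$.

Now draw the arrays independently, each conditioned on its event $\mathcal G$. This prior is supported by $\mathcal P(\gamma,L)$, and different pairs concern orthogonal coefficients of $h$. The Bayes risk is therefore at least
$$c\sum_{\mathcal F}m^{-k}\frac{uv^d}n\ \ge\ c\,\ell\,m^{-k}n^{-\tau_k}.\qquad\square$$

### Linear estimation: proof of Proposition 4.3

At $X=0$, the risk equals $M\sigma^{2k}/(nl)$, where $M$ is now the size of the orthonormal system. Choose a power of two $v\ge2^{j_0}$ with $v\asymp(nm)^{1/(2\gamma+k)}$. Take $\bar v=c_0v$ wavelets $\psi_{gi}$ of level $\log_2v$ in each of $I_0,\ldots,I_{k-1}$. If $M\ge\bar v^k/2$, the result follows.

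Otherwise, for fixed signs $z_{gi}$, take
$$X=c_1B\zeta\,v^{-1/2}\sum_{g,i}z_{gi}\psi_{gi},$$
with $\zeta$ as above and $B$ an independent Bernoulli variable of parameter $v^{-\gamma}$. Then (2.2) holds.

The coefficients of $h$ on the $\bar v^k$ products $\bigotimes_g\psi_{gi_g}$ are $c_1^kE[\zeta^k]\,v^{-\gamma-k/2}\prod_gz_{gi_g}$. They are uncorrelated when the signs are drawn at random. The corresponding coefficient vector of $\hat h_{\rm lin}$ lies in a fixed subspace of dimension at most $M$. Averaged over the signs, the risk is therefore at least
$$c(\bar v^k-M)v^{-2\gamma-k}\ge cv^{-2\gamma}.\qquad\square$$
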